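# Bi-Lipschitz Factorization Fails in Dimension Five and Above: The Limits of Well-Conditioned Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a well-conditioned invertible map can be built from finitely many well-conditioned layers. For layers close to isometries this is the bi-Lipschitz factorization conjecture, and we disprove it in every dimension $m\ge5$. There is a bi-Lipschitz homeomorphism of $\mathbb R^m$, smooth away from one point, that is not a finite composition of $(1+\varepsilon)$-bi-Lipschitz maps for small $\varepsilon$. This remains so when bi-Lipschitz residual, coupling, autoregressive and linear layers are also allowed. For those layers alone the failure occurs for all $m\ge2$, even if an injective flow only has to match a measure on a hypersurface in Wasserstein distance. The proof repeats a pattern at many scales. This forces any factorization to descend to a lower dimension, where it would extend an embedding that cannot be extended.

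## 1 Introduction

A flow network represents an invertible map as a composition of simple invertible layers. An injective flow also raises the dimension, so that it can carry a latent density onto a manifold (Brehmer & Cranmer, 2020; Kothari et al., 2021). Puthawala et al. (2022) showed that these networks approximate all *extendable* embeddings, which are linear injections followed by ambient diffeomorphisms. They also linked the failure of extendability to diverging Lipschitz constants.

Inference and inversion require stable layers, so the converse question matters. Suppose the target has no topological obstruction and is itself well conditioned. Can it be approximated to every accuracy with bounded depth and bounded conditioning of the layers? By compactness this is a question about exact factorization. Its basic case is a well-known problem of geometric function theory (see Fletcher & Markovic, 2012; David et al., 2024).

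**Factorization conjecture.** *For every $\varepsilon>0$, every bi-Lipschitz homeomorphism of $\mathbb R^m$, or of $S^m$, is a finite composition of $(1+\varepsilon)$-bi-Lipschitz homeomorphisms.*

We answer the question negatively and disprove the conjecture.

### 1.1 Prior Work

Without bounds on depth and conditioning, many flow architectures are universal (Teshima et al., 2020; Ishikawa et al., 2022; Cai & Tai, 2026). Koehler et al. (2021) obtained distributional universality at bounded depth with ill-conditioned layers. Lee et al. (2021) and Draxler et al. (2024) control the conditioning but let the depth grow. The lower bound of Cornish et al. (2020) applies when the supports of the latent and target measures are not homeomorphic.

Factorization is known under smoothness assumptions. Fletcher & Markovic (2012) treat diffeomorphisms of spheres. Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity layers, with bounds that depend on the smoothness. Abdelgalil & Georgiou (2026) factor diffeomorphisms isotopic to the identity into optimal transport maps. Without smoothness, Freedman & He (1988) studied how many factors the logarithmic spiral needs, and David et al. (2024) proved factorization outside a set of small measure. To our knowledge the conjecture was open for every $m\ge2$.

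Our proof draws on three existing ideas. Lipschitz maps are nearly affine at most scales (Bates et al., 1999; see also Eskin et al., 2012). Nested patterns exploit such regularity in the counterexamples of Burago & Kleiner (1998) and McMullen (1998). Finally, an $h$-cobordism of dimension at least five becomes a product after multiplication by a circle.

### 1.2 Our Contribution

Theorem 2 shows that the factorization conjecture is false for every $m\ge5$, even for germs at a point. The counterexample persists when the usual flow layers are admitted as additional factors.

Theorem 3 treats those flow layers in every dimension $m\ge2$. It gives a hypersurface that an ambient bi-Lipschitz map flattens, but that no finite composition of such layers parameterizes. Corollary 2 turns both theorems into lower bounds for approximation.

The common tool is a dimension reduction principle for factorizations, Theorem 1. The case $5\le m\le7$ of Theorem 2 uses a theorem of Donaldson & Sullivan (1989). For $m\ge8$ we give a second proof, based on Whitehead torsion. Theorem 3 needs neither.

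## 2 Architectures Considered

We consider flows and injective flows of the form
$$T=T_N\circ\dots\circ T_1,\qquad E=T\circ R .$$
A map is *$L$-bi-Lipschitz* if it changes all distances by factors in $[1/L,L]$.

### 2.1 Bijective Layers

**Definition 1 (Layers).** A *layer* is a bi-Lipschitz map from an open subset of $\mathbb R^m$ into $\mathbb R^m$.

- It is *near-isometric* if it is $(1+\varepsilon_m)$-bi-Lipschitz, where $\varepsilon_m\in(0,1)$ is the constant of Lemma 2.
- It is *$\kappa$-regular* if it is $\kappa$-bi-Lipschitz and its Jacobian lies almost everywhere in a compact convex set $\mathcal K$ of invertible matrices $A$ with $\|A\|,\|A^{-1}\|\le\kappa$. It is *regular* if this holds for some $\kappa$.

Regularity is a uniform version of the hypothesis in the inverse function theorem of Clarke (1976). It does not require the distortion to be small. The following layers are regular.

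- **(T1)** Invertible affine maps.
- **(T2)** Residual blocks $x+u(x)$ with $\operatorname{Lip}(u)\le\lambda<1$ (Behrmann et al., 2019). Take $\mathcal K=\{A:\|A-I\|\le\lambda\}$.
- **(T3)** Strongly monotone Lipschitz maps. Take $\mathcal K=\{A:\|A\|\le L,\ A+A^{\top}\succeq I/L\}$.
- **(T4)** Bi-Lipschitz triangular maps whose $i$th component increases in $x_i$. Take the triangular matrices of norm at most $L$ with diagonal entries at least $1/L$. This covers autoregressive layers, affine and spline couplings, and leaky ReLUs.

Neural ODEs are covered as well. If $\int_0^1\operatorname{Lip}(v_t)\,dt\le\Lambda$, Grönwall's inequality splits the flow of $v_t$ into $\lceil3\Lambda\rceil$ blocks of type (T2) with $\lambda=1/2$.

### 2.2 Expansive Layers

We let $R:\mathbb R^{m-1}\to\mathbb R^m$ be zero padding, with range $H=\mathbb R^{m-1}\times\{0\}$. Our lower bound for injective flows allows an arbitrary latent measure. It therefore allows arbitrary layers before $R$. At the cost of one orthogonal layer, it also allows any linear expansive layer in place of $R$.

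## 3 Main Results

Write $m=k+d$ and $(t,x)\in\mathbb R^k\times\mathbb R^d$. The open unit balls of $\mathbb R^m$ and $\mathbb R^d$ are $\mathbb B$ and $B$.

### 3.1 Embeddings That Extend After Adding a Dimension

**Definition 2 (Periodic Extension).** Let $S\subset\frac12\overline B$ be compact and non-empty, and let $g$ be a smooth embedding of a neighborhood of $S$ into $\mathbb R^d$. A *periodic extension* of $(S,g)$ is a smooth diffeomorphism $\Psi$ of $\mathbb R^k\times\mathbb R^d$ such that

1. $\Psi$ commutes with translations by $\mathbb Z^k\times\{0\}$;
2. $\Psi$ is the identity outside $\mathbb R^k\times\frac12B$;
3. $\Psi(t,x)=(t,g(x))$ for all $t$ and all $x$ in a neighborhood of $S$.

The first two conditions make $\Psi$ bi-Lipschitz. Away from $S$ it may mix $t$ with $x$, and this freedom can remove an obstruction to extending $g$.

**Lemma 1.** *Let $k\ge1$.*

*(i) For $d=4$ there is a pair $(S,g)$ with a periodic extension such that $g|_S$ extends to no bi-Lipschitz homeomorphism of $\mathbb R^4$.*

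*(ii) For $d=7$ there is such a pair for which $g|_S$ extends to no homeomorphism of $\mathbb R^7$.*

The proof is in Appendix C.2.

### 3.2 Dimension Reduction

The intermediate stages of a factorization of $\Psi$ may bend the planes $\mathbb R^k\times\{s\}$, $s\in S$. We prevent this by inserting small copies of $\Psi$ along many of these planes, smaller copies inside those, and so on. The distortion does not accumulate. A Lipschitz map, however, cannot bend a plane at most locations and scales. Hence there is a copy whose planes stay almost flat at every stage.

To obtain compactly supported maps we close the planes into tori. Fix a smooth embedding $\iota_0:(\mathbb R^k/\mathbb Z^k)\times\mathbb R\to\mathbb R^{k+1}$ and put
$$\iota(t,x)=\lambda\,\big(\iota_0(t,x_1),x_2,\dots,x_d\big),$$
with $\lambda>0$ so small that $\iota(\mathbb R^k\times\overline B)\subset\frac12\mathbb B$. A *rescaling* of a map $T$ at $p$ is a map $y\mapsto (T(p+ry)-T(p))/r$ with $r>0$.

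**Theorem 1 (Straightening).** *Let $(S,g)$ have an $L$-bi-Lipschitz periodic extension, and set $X=\iota(\mathbb R^k\times(B\cap\operatorname{span}S))$. There are smooth diffeomorphisms $\phi_1,\phi_2,\dots$ of $\mathbb R^m$, equal to the identity outside $\frac12\mathbb B$ and $L'$-bi-Lipschitz with $L'=L'(L,m)$, that have the following property.*

*Fix $N$ and $\kappa$. Suppose that for infinitely many $i$ a composition $T^i_N\circ\dots\circ T^i_1$ of $\kappa$-bi-Lipschitz layers is defined on $\mathbb B$ and equals $\phi_i$ on $X$. Then there are invertible affine maps $A,A'$ and layers $T_j:\mathbb R^m\to\mathbb R^m$, each a locally uniform limit of rescalings of the $T^i_j$, such that $F_0=A$ and $F_j=T_j\circ F_{j-1}$ satisfy*
$$F_j(t,s)=F_j(0,s)+L_jt,\qquad F_N(t,s)=A'(t,g(s))\tag{1}$$
*on $\mathbb R^k\times S$, with injective linear maps $L_j$. If $T_1^i(X)\subset H$ for these $i$, then $F_1(\mathbb R^k\times S)\subset H$.*

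The proof is in Appendix C.3. In (1), each layer carries a family of parallel planes to another such family. For the layers of Definition 1, the induced map of planes extends to the whole quotient space.

**Lemma 2 (Descent).** *There is $\varepsilon_m\in(0,1)$ with the following property. Let $Z\subset\mathbb R^d$ be compact and non-empty, and let $M\in\mathrm{GL}_k$. Suppose a layer $T:\mathbb R^m\to\mathbb R^m$ satisfies*
$$T(t,z)=T(0,z)+(Mt,0)\qquad(t\in\mathbb R^k,\ z\in Z).$$
*Let $u(x)$ be the $\mathbb R^d$-component of $T(0,x)$.*

*(i) If $T$ is $\kappa$-regular, then $u|_Z$ extends to a $\kappa$-regular homeomorphism of $\mathbb R^d$.*

*(ii) If $T$ is $(1+\varepsilon_m)$-bi-Lipschitz, then $u|_Z$ extends to a $2$-bi-Lipschitz homeomorphism of $\mathbb R^d$.*

The proof is in Appendix C.4.

### 3.3 Failure of Factorization

Call a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^m$ *almost smooth* if

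- it fixes $0$ and is the identity outside $\mathbb B$;
- it is a smooth diffeomorphism away from $0$;
- it is a uniform limit of smooth diffeomorphisms with a common bi-Lipschitz constant.

**Theorem 2.** *For every $m\ge5$ there is an almost smooth bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^m$ that, on no neighborhood of $0$, is a finite composition of layers each of which is near-isometric or regular. The same conclusion holds for $\Phi\times\mathrm{id}_{\mathbb R^q}$ in $\mathbb R^{m+q}$, for every $q$.*

**Corollary 1.** *The factorization conjecture is false on $\mathbb R^m$, on $S^m$, and on every Riemannian $m$-manifold, for all $m\ge5$.*

Both are proved in Appendix C.5.

### 3.4 Manifolds and Densities

A generative model only has to reach the right manifold and density, and it may choose its own parameterization. For regular layers this freedom does not help.

**Theorem 3.** *For every $m\ge2$ there is an almost smooth bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^m$ with the following property. No neighborhood of $0$ in the hypersurface $\Phi(H)$ is contained in the image of a subset of $H$ under a finite composition of regular layers. In particular, $\Phi$ is not such a composition.*

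The proof is in Appendix C.6.

**Corollary 2.** *For all $m$, $N$ and $\kappa$ there is $\eta>0$ such that the following hold.*

*(i) Let $m\ge5$ and let $\Phi$ be the map of Theorem 2. If $T$ is defined on $\mathbb B$ and is a composition of $N$ layers, each near-isometric or $\kappa$-regular, then $\|T-\Phi\|_{L^2(\mathbb B)}\ge\eta$.*

*(ii) Let $m\ge2$, let $\Phi$ be the map of Theorem 3, and let $\mu$ be uniform on the unit ball of $\mathbb R^{m-1}$. Then*
$$W_2\big((\Phi\circ R)_\#\mu,\ (T\circ R)_\#\mu'\big)\ge\eta$$
*for every probability measure $\mu'$ on $\mathbb R^{m-1}$ and every composition $T$ of $N$ $\kappa$-regular layers that is defined on the unit neighborhood of $R(\operatorname{supp}\mu')$.*

The proof is in Appendix C.7. As the error tends to zero, either the depth or the conditioning of the layers must diverge. This holds however large the subnetworks inside the layers are.

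**Remark (Padding).** By Theorem 2, extra coordinates that must pass through unchanged do not help. Sufficient zero padding does, by the classical trick of Klee (1955). Let $f:K\to\mathbb R^m$ be $L$-bi-Lipschitz, with $K\subset\mathbb R^n$. Kirszbraun's theorem extends $f$ and $f^{-1}$ to $L$-Lipschitz maps $u$ and $v$. The shears $(x,y)\mapsto(x,y+u(x))$ and $(x,y)\mapsto(x-v(y),y)$, applied in turn, send $(x,0)$ to $(0,f(x))$. Each is $(1+L)$-regular.

## 4 Conclusion

The conditioning of an invertible map does not bound the number of well-conditioned layers needed to build it. An obstruction to extending an embedding in a lower dimension can be hidden at many scales inside a map with only one singular point.

We do not decide the factorization conjecture for $m=2,3,4$, or its quasiconformal analogue. The constants $\eta$ in Corollary 2 come from compactness, and we give no rate.

## A Summary of Notation

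1. Smooth means $C^\infty$, and $B(p,r)$ is an open Euclidean ball.
2. $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm of a vector or matrix.
3. $f_\#\mu$ is a pushforward, and $W_2$ is the Wasserstein-2 distance.
4. A union of two manifolds with a common boundary is glued along that boundary.
5. In the proofs we assume $\kappa\ge2$, so near-isometric layers are $\kappa$-bi-Lipschitz.

## B Detailed Comparison to Prior Work

### B.1 Connection to Puthawala et al. (2022)

Their universality theorem places no bounds on the flow layers. Corollary 2(ii) shows that such bounds cannot be derived from the distortion of the target.

Indeed, replace $\Phi$ by a smooth approximant within distance $\eta/2$. Composing it with $R$ gives an extendable embedding in their sense, whose distortion is bounded in terms of $m$ alone. The Wasserstein error for this target is still at least $\eta/2$. Their embedding gap dominates the best Wasserstein error. Hence no fixed pair $(N,\kappa)$ gives the manifold embedding property for smooth extendable embeddings of that distortion.

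### B.2 Connection to Positive Factorization Results

Our counterexample is smooth except at one point. So the smoothness hypothesis of Fletcher & Markovic (2012) cannot be dropped at even a single point when $m\ge5$. Likewise, the exceptional set of David et al. (2024) cannot be taken to be empty.

## C Proofs

### C.1 Elementary Facts

**Lemma 3.**

*(a) If a $\kappa$-bi-Lipschitz layer $T$ is defined on $B(p,r)$, its image contains $B(T(p),r/\kappa)$. In particular, a layer defined on $\mathbb R^m$ is onto.*

*(b) Let $T^i$ be $\kappa$-bi-Lipschitz layers that fix $0$ and are defined on $B(0,r_i)$, where $r_i\to r\in(0,\infty]$. A subsequence converges locally uniformly on $B(0,r)$ to a layer. If all $T^i$ are $\kappa$-regular, or all are near-isometric, so is the limit.*

*(c) Let $T$ be Lipschitz on a Euclidean space, with Jacobian almost everywhere in a compact convex set $\mathcal K$. For all $p,p'$ there is $A\in\mathcal K$ with $T(p)-T(p')=A(p-p')$.*

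*(d) Let countably many smooth $L'$-bi-Lipschitz diffeomorphisms of $\mathbb R^m$ be given, all equal to the identity outside $\frac12\mathbb B$. Conjugate the $\nu$th one, $\nu\ge1$, by the dilation and translation that take $\mathbb B$ to $B(4^{-\nu}e_1,4^{-\nu}/2)$. These copies combine to an almost smooth $L'$-bi-Lipschitz homeomorphism.*

*Proof.* (a) For $r'<r$, the image of $B(p,r')$ is open by invariance of domain. Its boundary is at distance at least $r'/\kappa$ from $T(p)$.

(b) Apply the Arzelà–Ascoli theorem. In the regular case, pass to a subsequence along which the sets $\mathcal K_i$ converge in the Hausdorff metric. Their limit $\mathcal K$ is convex and satisfies the same bounds. The Jacobians converge weak-\*, so the limiting Jacobian lies in $\mathcal K$ almost everywhere.

(c) Mollifications of $T$ have Jacobians in $\mathcal K$. Integrate these along the segment and pass to the limit.

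(d) The balls are disjoint and accumulate only at $0$. Finitely many copies form a smooth diffeomorphism whose Jacobian and inverse Jacobian are bounded by $L'$, so it is $L'$-bi-Lipschitz. These diffeomorphisms and their inverses converge uniformly. ∎

### C.2 The Proof of Lemma 1

We use the following published results.

**(F1)** There are closed simply connected smooth 4-manifolds $X_0,X_1$ that are homeomorphic but not quasiconformally equivalent. In particular, they are not bi-Lipschitz homeomorphic (Donaldson & Sullivan, 1989, Theorem 2 and the examples proving it).

**(F2)** Homeomorphic closed simply connected smooth 4-manifolds $X_0,X_1$ are smoothly $h$-cobordant (Wall, 1964). They then decompose as $X_j=Y\cup A_j$, where $Y,A_0,A_1$ are compact with a common boundary, and $A_0,A_1$ are contractible and $h$-cobordant relative to the boundary. One can arrange that $A_0\cup A_0$ and $A_0\cup A_1$ are both diffeomorphic to $S^4$ (Curtis et al., 1996; Matveyev, 1996; see the theorem and its addenda in Kirby, 1996).

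**(F3)** Let $W$ be a compact smooth $h$-cobordism relative to the boundary, with $\dim W\ge5$. Then $S^1\times W$ has zero Whitehead torsion (Kwun & Szczarba, 1965). By the $s$-cobordism theorem it is a product, extending the product structure on its side.

**(F4)** The group $\mathrm{Wh}(\mathbb Z/5)$ is infinite cyclic, with trivial conjugation. On a closed orientable smooth 6-manifold with fundamental group $\mathbb Z/5$, every $\tau$ is the torsion of a smooth $h$-cobordism. Its double along the far end has torsion $\tau+\bar\tau=2\tau$ (Milnor, 1966). An $h$-cobordism homeomorphic to a product has zero torsion (Chapman, 1974).

**A general construction.** Let $d\ge4$. Let $C,A_0,A_1$ be compact smooth $d$-manifolds with a common boundary. Assume that $A_0$ and $A_1$ are connected and $h$-cobordant relative to the boundary, and that there are diffeomorphisms
$$e_j:C\cup A_j\to S^d=\mathbb R^d\cup\{\infty\},\qquad j=0,1 .$$
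By the disc theorem, and a reflection if necessary, we may assume that $e_0$ and $e_1$ agree on a disc in the interior of $C$ and map it onto $\{|x|\ge\frac14\}\cup\{\infty\}$. Identify neighborhoods of $C$ in the two unions by means of collars, and put
$$S=e_0(C)\cap\tfrac12\overline B,\qquad g=e_1\circ e_0^{-1}\ \text{ near }S .$$

By (F3) there is a diffeomorphism $S^1\times A_0\to S^1\times A_1$ that is the identity on collars of the boundary. It comes from a product structure, so its $S^1$-component is homotopic to the projection relative to those collars. Extend it by the identity on $S^1\times C$.

The result lifts to a diffeomorphism $\mathbb R\times(C\cup A_0)\to\mathbb R\times(C\cup A_1)$ that commutes with $t\mapsto t+1$ and is the identity near $\mathbb R\times C$. In the coordinates $e_0,e_1$, with $\mathbb R\times\{\infty\}$ removed, this is a periodic extension of $(S,g)$ for $k=1$. For larger $k$, take its product with an identity map.

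The only bounded component of $\mathbb R^d\setminus S$ is $e_0(\operatorname{int}A_0)$. The only bounded component of $\mathbb R^d\setminus g(S)$ is $e_1(\operatorname{int}A_1)$. Hence a homeomorphism $G$ of $\mathbb R^d$ that extends $g|_S$ induces a homeomorphism
$$e_1^{-1}Ge_0:A_0\to A_1\tag{2}$$
equal to the identity on the boundary. If $G$ is bi-Lipschitz, so is (2).

**(i)** Apply (F2) to the manifolds of (F1), and let $C$ be a copy of $A_0$. If $G$ were bi-Lipschitz, then (2) and the identity of $Y$ would combine to a homeomorphism $X_0\to X_1$. This map and its inverse would be Lipschitz on each of two closed pieces, and so along every geodesic. This contradicts (F1).

**(ii)** Embed a finite 2-complex with fundamental group $\mathbb Z/5$ in $S^7$. The boundary $\Sigma$ of a smooth regular neighborhood is a closed orientable 6-manifold with the same fundamental group. Let $A_0=\Sigma\times[0,1]$ be a tubular neighborhood of $\Sigma$, and let $C$ be the closure of its complement.

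Let $U$ be an $h$-cobordism on $\Sigma$ with torsion $\tau\ne0$, and let $A_1$ be its double along the far end. The boundary of $U\times[0,1]$ is $A_0\cup A_1$, so $U\times[0,1]$ is an $h$-cobordism from $A_0$ to $A_1$ relative to the boundary. Therefore $C\cup A_1$ is $h$-cobordant to $S^7$, and hence diffeomorphic to it. The general construction applies. Since $A_1$ has torsion $2\tau\neq0$, (F4) rules out the homeomorphism (2). ∎

### C.3 The Proof of Theorem 1

**Step 1: translations near finitely many planes.** Fix $i$, and let $P\subset S$ be finite and $1/i$-dense in $S$. For $p\in P$, consider the germ
$$\gamma_p(x)=g^{-1}\big(g(p)+x-p\big).$$
It fixes $p$, and its derivative there is $Dg(p)^{-1}$. Since $D\Psi(t,p)=\operatorname{diag}(I,Dg(p))$ and $\Psi$ preserves orientation, this derivative has positive determinant. It and its inverse have norm at most $L$.

By polar decomposition, such a matrix is a product of at most $C(L,d)$ matrices within $1/10$ of $I$. So $\gamma_p$ is a composition of at most $C(L,d)$ germs $\gamma$ that fix $p$ and satisfy $\|D\gamma(p)-I\|\le1/10$.

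Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $B$ and equal to $1$ near $0$, with $|\nabla\chi|\le2$. For small $r$ the map
$$x\mapsto x+\chi\big((x-p)/r\big)\,(\gamma(x)-x)$$
has Jacobian within $1/2$ of $I$. It is a $2$-bi-Lipschitz diffeomorphism with germ $\gamma$ at $p$.

Compose these maps, using disjoint small balls for different $p$. We obtain a diffeomorphism $\theta$, supported in $\frac34B$, with germ $\gamma_p$ at each $p\in P$. Put $\Psi_P=\Psi\circ(\mathrm{id}\times\theta)$. Then $\|(D\Psi_P)^{\pm1}\|\le L_1$, where $L_1=L_1(L,d)$ **does not depend on $P$**.

Choose an integer $b\ge i+1$ and put $\rho=b^{-2}$. For large $b$ the balls $p+\rho B$ are disjoint, lie in $\frac34B$, and satisfy
$$\Psi_P(t,x)=(t,\ x-p+g(p))\qquad\text{for }x\in p+\rho B .\tag{3}$$

**Step 2: nesting.** Put $\Psi^{(0)}=\mathrm{id}$ and $\Psi^{(n)}=\Psi_P\circ\Theta^{(n)}$. Here $\Theta^{(n)}$ is the identity outside the tubes $\mathbb R^k\times(p+\rho B)$, and on each tube
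$$\Theta^{(n)}(t,x)=(0,p)+\rho\,\Psi^{(n-1)}\big(t/\rho,\ (x-p)/\rho\big).$$
By induction, $\Psi^{(n)}$ is a smooth diffeomorphism equal to the identity outside $\mathbb R^k\times\frac34B$. It commutes with $\mathbb Z^k$ because $1/\rho$ is an integer.

Outside the tubes, $D\Psi^{(n)}=D\Psi_P$. Inside them, (3) shows that $D\Psi^{(n)}$ is a value of $D\Psi^{(n-1)}$. Therefore $\|(D\Psi^{(n)})^{\pm1}\|\le L_1$ for every $n$.

Take
$$n=1+i\,|P|\,b^{2k}.$$
The map $\Psi^{(n)}$ descends to $(\mathbb R^k/\mathbb Z^k)\times\mathbb R^d$. Let $\phi_i=\iota\,\Psi^{(n)}\iota^{-1}$, extended by the identity. This is a smooth diffeomorphism supported in $\frac12\mathbb B$, and its bi-Lipschitz constant is bounded in terms of $L$ and $m$.

For a word $\omega=(\omega_1,\dots,\omega_l)$ with letters in $P$, put
$$c_\omega=\sum_{a=1}^l\rho^{a-1}\omega_a,\qquad c'_\omega=\sum_{a=1}^l\rho^{a-1}g(\omega_a).$$
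Both points lie in $B$, and $c_\omega\in\operatorname{span}S$. Induction with (3) gives
$$\phi_i\big(\iota(t,c_\omega)\big)=\iota(t,c'_\omega)\qquad(\omega\in P^n).\tag{4}$$

**Step 3: a copy in which all stages are nearly affine.** Given a factorization as in the theorem, put $F^i_j=T^i_j\circ\dots\circ T^i_1\circ\iota$ and $F^i=(F^i_0,\dots,F^i_N)$. For $\omega\in P^n$, the derivative of $t\mapsto F^i(t,c_\omega)$ has norm at most a constant $\Lambda$ independent of $i$ and $\omega$.

For $l\ge1$, let $\mathcal Q_l$ be the partition of $[0,1]^k$ into cubes of side $b\rho^l$. Each of its cubes consists of $b^{2k}$ cubes of $\mathcal Q_{l+1}$. Let $M_l(t,\omega)$ be the mean of $D_tF^i(\cdot,c_\omega)$ over the cube of $\mathcal Q_l$ that contains $t$.

For fixed $\omega$ this is a martingale, so its increments are orthogonal. With $t$ and $\omega$ independent and uniform,
$$\sum_{l=1}^{n-1}\mathbb E\,|M_{l+1}-M_l|^2\le\Lambda^2 .$$
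Hence there are $l\in\{1,\dots,n-1\}$, a cube $Q\in\mathcal Q_l$ and a word $\sigma\in P^l$ such that
$$\mathbb E\big[\,|M_{l+1}-M_l|^2\ \big|\ t\in Q,\ \omega\text{ begins with }\sigma\big]\le\frac{\Lambda^2}{n-1}.$$

Conditioning also on the next letter multiplies this bound by at most $|P|$. So for **every** $p\in P$ there is a word $\omega(p)\in P^n$, beginning with $\sigma p$, for which the mean over $Q$ is at most $|P|\Lambda^2/(n-1)$. The increment is constant on each of the $b^{2k}$ subcubes of $Q$. Our choice of $n$ therefore gives
$$|M_{l+1}(t,\omega(p))-M_l(t,\omega(p))|^2\le\Lambda^2/i\qquad(t\in Q,\ p\in P).\tag{5}$$
If $k=0$, this condition is empty and any choices will do.

**Step 4: passage to the limit.** Let $t_Q$ be the center of $Q$. Put $z_i=(t_Q,c_\sigma)$ and $r_i=\rho^l$, so that $r_i\to0$. With the factor $r_i$, rescale $F^i_j$ at $z_i$ and rescale $T^i_j$ at $F^i_{j-1}(z_i)$. The rescaled maps satisfy $\tilde F^i_j=\tilde T^i_j\circ\tilde F^i_{j-1}$.

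By Lemma 3(a), $\tilde T^i_j$ is defined on the ball of radius $\kappa^{-N}/(2r_i)$ about $0$. Along a subsequence, $\tilde T^i_j$ converges to a layer $T_j$ defined on $\mathbb R^m$, and $\tilde F^i_0$ converges to the invertible linear map $A=\lim D\iota(z_i)$. Thus $\tilde F^i_j\to F_j$ locally uniformly.

Fix $s\in S$, and choose $p_i$ in the $i$th set $P$ with $p_i\to s$. Then
$$c_{\omega(p_i)}=c_\sigma+r_ix_i,\qquad c'_{\omega(p_i)}=c'_\sigma+r_ix_i',\qquad\text{with }x_i\to s,\quad x_i'\to g(s).$$
The maps $w_i(t)=\tilde F^i_j(t,x_i)$ are uniformly Lipschitz and converge locally uniformly to $F_j(t,s)$.

After rescaling, $Q$ becomes $[-b/2,b/2]^k$ and its subcubes have side $1/b$. By (5), the means of $Dw_i$ over all these subcubes lie within $\Lambda/\sqrt i$ of one bounded matrix $M^i$. Since $b\to\infty$, replacing a test function by its means over the subcubes shows that $Dw_i-M^i\to0$ in distributions. So $F_j(\cdot,s)$ has constant derivative and is affine.

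The difference $F_j(t,s)-F_j(t,s')$ is bounded in $t$. Hence the linear part $L_j$ does not depend on $s$. It is injective because $F_j$ is bi-Lipschitz.

By (4),
$$\tilde F^i_N(t,x_i)=\frac{\iota(t_Q+r_it,\ c'_\sigma+r_ix_i')-\iota(t_Q,c'_\sigma)}{r_i}+a_i,$$
where $a_i$ depends on neither $t$ nor $s$. The other two terms are bounded for fixed $t$, so $a_i$ is bounded. Pass to a subsequence along which $a_i$ and $D\iota(t_Q,c'_\sigma)$ converge. This gives $F_N(t,s)=A'(t,g(s))$ with $A'$ affine and invertible, and proves (1).

Finally, $F_1(t,s)$ is a limit of multiples of differences of points of $T^i_1(X)$. It lies in $H$ if those sets do. ∎

### C.4 The Proof of Lemma 2

**(i)** The case $k=0$ is trivial. Otherwise let $\mathcal K$ be the convex set of $T$, and define
$$T_r(y)=\frac1{(2r)^k}\int_{[-r,r]^k}\big[T(y+(t,0))-(Mt,0)\big]\,dt .$$
Then $DT_r\in\mathcal K$ almost everywhere, and $T_r=T$ on $\mathbb R^k\times Z$. Along a sequence $r\to\infty$, these maps converge locally uniformly to a map $\bar T$ with the same two properties.

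For fixed $y$ the integrand is bounded in $t$, by comparison with a plane $\mathbb R^k\times\{z\}$, $z\in Z$. Shifting the cube of integration by a fixed vector therefore changes the mean by $O(1/r)$. It follows that $\bar T(y+(t,0))=\bar T(y)+(Mt,0)$, so
$$\bar T(t,x)=\big(Mt+a(x),\ G(x)\big),\qquad G|_Z=u|_Z .$$

The matrices in $\mathcal K$ with zero lower left block form a compact convex set. So do their lower right blocks. These blocks and their inverses have norm at most $\kappa$, and $DG$ lies among them almost everywhere. By Lemma 3(c) and (a), $G$ is a $\kappa$-regular homeomorphism.

**(ii)** We use an extension of Whitney type, in the spirit of Tukia & Väisälä (1984). Let $\eta>0$. We claim that for small enough $\varepsilon_m$, for every $z\in Z$ and $r>0$ there is an affine isometry $J$ of $\mathbb R^d$ with
$$|u-J|\le\eta r\quad\text{on }B(z,r).\tag{6}$$
Otherwise, take counterexamples whose bi-Lipschitz constants tend to $1$, and rescale them at $(0,z)$ with the factor $r$. A subsequence converges to a linear isometry of $\mathbb R^m$ that preserves $\mathbb R^k\times\{0\}$. Such an isometry is block diagonal, which contradicts the failure of (6).

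Let $\varphi$ be a smooth even probability density supported in $B$. Put $\delta(x)=\operatorname{dist}(x,Z)$ and
$$G(x)=\int u\big(x+\delta(x)y\big)\varphi(y)\,dy .$$
Then $G=u$ on $Z$. For any affine $J$ we have $(G-J)(x)=w(x,\delta(x))$, where
$$w(x,r)=\int(u-J)(x+ry)\,\varphi(y)\,dy .$$
Differentiating the kernel gives, for $r>0$,
$$|\nabla_{x,r}w|\le\frac{C_d}{r}\sup_{B(x,r)}|u-J| .\tag{7}$$

Let $x\ne x'$ and $h=|x-x'|$, and let $z\in Z$ be nearest to $x$.

- Suppose $h\le\delta(x)/2$. Take $J$ from (6) for $B(z,3\delta(x))$. Along the segment from $(x,\delta(x))$ to $(x',\delta(x'))$, the radius is at least $\delta(x)/2$ and the averaging balls lie in $B(z,3\delta(x))$. The segment has length at most $2h$. By (7), $|(G-J)(x)-(G-J)(x')|\le12C_d\eta h$.
- Suppose $h>\delta(x)/2$. Both averaging balls lie in $B(z,6h)$. With $J$ from (6) for this ball, $|G-J|\le6\eta h$ at both $x$ and $x'$.

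For small $\eta$, both cases give $\big||G(x)-G(x')|-h\big|\le h/2$. So $G$ is $2$-bi-Lipschitz, and it is onto by Lemma 3(a). We take $\varepsilon_m$ small enough for all splittings $m=k+d$. ∎

### C.5 The Proofs of Theorem 2 and Corollary 1

We first record how Lemma 2 applies to (1). Let $V_j=L_j(\mathbb R^k)$. Identify $V_j^\perp$ isometrically with $\mathbb R^d$, and let $g_j(s)$ be the orthogonal projection of $F_j(0,s)$ to $V_j^\perp$.

Each $g_j:S\to\mathbb R^d$ is continuous. It is injective, because $F_j$ maps distinct planes onto disjoint translates of $V_j$. The map $g_0$ is the restriction of an invertible affine map, and $g_N$ is $g|_S$ followed by an invertible affine map.

In orthonormal coordinates adapted to $V_{j-1}$ and $V_j$, the layer $T_j$ satisfies the hypothesis of Lemma 2 with $Z=g_{j-1}(S)$. So whenever $T_j$ is near-isometric or regular,
$$g_j=G_j\circ g_{j-1}\tag{8}$$
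for a bi-Lipschitz homeomorphism $G_j$ of $\mathbb R^d$. If $T_j$ is regular, $G_j$ can be taken regular.

*Proof of Theorem 2.* Take $(S,g)$ from Lemma 1(i) with $k=m-4$. If $m\ge8$, Lemma 1(ii) with $k=m-7$ serves equally well. Let $\phi_i$ be the maps of Theorem 1, and combine them into $\Phi$ by Lemma 3(d).

Suppose that near $0$ the map $\Phi$ is a composition of $N$ layers, each near-isometric or $\kappa$-regular. All but finitely many of the balls in Lemma 3(d) lie in this neighborhood. Conjugation by dilations and translations preserves both types of layer. So for all large $i$ the map $\phi_i$ has a factorization on $\mathbb B$ with the same $N$, the same $\kappa$ and the same sequence of types.

Theorem 1 gives layers $T_j$ that satisfy (1). By Lemma 3(b), each is near-isometric or $\kappa$-regular. By (8),
$$g_N=G_N\circ\dots\circ G_1\circ g_0 .$$
Thus $g|_S$ extends to a bi-Lipschitz homeomorphism of $\mathbb R^d$. This contradicts Lemma 1.

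Now consider $\Phi\times\mathrm{id}_{\mathbb R^q}$. Replace $t$ by $(t,t')\in[0,1]^{k+q}$, and replace $\iota$ by $(t,t',x)\mapsto(\iota(t,x),\lambda't')$ with $\lambda'>0$ small. Identity (4) then holds for $\phi_i\times\mathrm{id}$. The only change in Steps 3 and 4 is that a cube has $b^{2(k+q)}$ subcubes.

To handle all $q$ with one map $\Phi$, take $n=1+i|P|b^{2(k+i)}$ in Step 2. This does not affect the distortion, and it gives (5) for all $i\ge q$. We obtain (1) with $k+q$ in place of $k$, and the same contradiction in $\mathbb R^d$. ∎

*Proof of Corollary 1.* Place a dilated copy of $\Phi$ in a normal coordinate ball about a point $p$, and extend it by the identity. Suppose this map is a finite composition of $(1+\varepsilon_m/2)$-bi-Lipschitz homeomorphisms. Use normal coordinates at the successive images of $p$, starting and ending with the original chart. On small enough neighborhoods the factors become near-isometric layers. This contradicts Theorem 2. ∎

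### C.6 The Proof of Theorem 3

For a path $v$ in $\mathbb R^2\setminus\{0\}$, let $\Delta(v)$ be the absolute value of the net change of its argument. An invertible linear map $A_0$ induces a homeomorphism of the circle of directions that preserves antipodal pairs. Hence $\Delta(A_0v)\le\Delta(v)+\pi$.

Let $G$ be a regular homeomorphism of $\mathbb R^2$ with convex set $\mathcal K$, and fix $A_0\in\mathcal K$. For $p\neq p'$, Lemma 3(c) gives $G(p)-G(p')=A(p-p')$ with $A\in\mathcal K$. This is never a negative multiple of $A_0(p-p')$, since otherwise a convex combination of $A$ and $A_0$ would be singular. So the angle between these two vectors is a continuous function with values in $(-\pi,\pi)$. For a path $p(s)$ that avoids $p'$, we obtain
$$\Delta\big(G(p(\cdot))-G(p')\big)\le\Delta\big(p(\cdot)-p'\big)+3\pi .\tag{9}$$

Take $d=2$, $k=m-2$ and $S=[0,\frac12]\times\{0\}$. Then $X\subset H$. For each integer $q\ge1$, choose $r_q>0$ and a smooth function $\vartheta_q$ with
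$$\vartheta_q(r)=2\pi q\ \ (r\le r_q),\qquad\vartheta_q(r)=0\ \ (r\ge\tfrac12),\qquad|r\vartheta_q'(r)|\le1 .$$
This is possible because $\int_0^{1/2}dr/r$ diverges.

Let $g^{(q)}$ rotate each $x\in\mathbb R^2$ through the angle $\vartheta_q(|x|)$. In polar frames its Jacobian is a shear of size at most $1$. So $\mathrm{id}\times g^{(q)}$ is a $2$-bi-Lipschitz periodic extension of $(S,g^{(q)})$. Theorem 1 gives maps $\phi_{q,i}$ with a bi-Lipschitz constant independent of $q$ and $i$. Combine all of them into $\Phi$ by Lemma 3(d). The balls used there are centered on $H$.

Suppose a composition $T$ of $N$ regular layers maps a subset of $H$ onto a neighborhood of $0$ in $\Phi(H)$. Then $h=T^{-1}\circ\Phi$ is a bi-Lipschitz map from a neighborhood of $0$ in $H$ into $H$. The composition $T\circ(h\times\mathrm{id}_{\mathbb R})$ is defined near $0$ in $\mathbb R^m$ and agrees there with $\Phi$ on $H$.

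Fix $q$. For large $i$, conjugation gives a composition of $N+1$ uniformly bi-Lipschitz layers that is defined on $\mathbb B$ and equals $\phi_{q,i}$ on $X$. Its first layer maps $X$ into $H$, and the other layers are uniformly regular. Apply Theorem 1, and define $g_1,\dots,g_{N+1}$ as in Appendix C.5.

Consider the paths $v_j(s)=g_j(s,0)-g_j(0,0)$ for $s\in[r_q,\frac12]$. Since $F_1(\mathbb R^k\times S)\subset H$, the injective map $g_1$ takes values in a line. So $\Delta(v_1)=0$. By (8) and (9), $\Delta(v_{N+1})\le3\pi N$.

On the other hand, $v_{N+1}$ is an invertible linear image of the path $g^{(q)}(s,0)$, whose argument changes by $2\pi q$ in absolute value. Therefore $2\pi q\le3\pi N+\pi$. This is false for large $q$. ∎

### C.7 The Proof of Corollary 2

Let $T^{(i)}$ be compositions of $N$ layers of the permitted types, defined on $\mathbb B$, with $T^{(i)}(0)\to0$. Translate the layers so that the successive images of $0$ become $0$. By Lemma 3(a) and (b), a subsequence of $T^{(i)}$ converges uniformly near $0$ to a composition $T$ of $N$ layers of the permitted types.

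**(i)** Suppose $T^{(i)}\to\Phi$ in $L^2(\mathbb B)$. These maps are uniformly Lipschitz, so they converge locally uniformly. Then $T=\Phi$ near $0$, which contradicts Theorem 2.

**(ii)** Suppose the Wasserstein distances tend to zero for some $T^{(i)}$ and $\mu_i'$. Then every point of $\Phi(H\cap\mathbb B)$ is a limit of points $T^{(i)}(Ry_i)$ with $y_i\in\operatorname{supp}\mu'_i$. Apply this to the point $0$ and translate the latent variable. We may then assume that $T^{(i)}$ is defined on $\mathbb B$ and that $T^{(i)}(0)\to0$. Let $T$ be a limit as above.

Let $w\in\Phi(H)$ be close to $0$, and choose $y_i$ with $T^{(i)}(Ry_i)\to w$. The lower Lipschitz bound gives $|y_i|\le\kappa^N|w|+o(1)$. So a subsequence converges to a point $y$ near $0$ with $T(Ry)=w$. Thus $T$ maps a subset of $H$ onto a neighborhood of $0$ in $\Phi(H)$. This contradicts Theorem 3. ∎
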